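# Learning-Rate Warm-up as an Implicit Normalization Method in Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher information matrix (FIM) of a wide random network has an eigenvalue proportional to the width. Karakida, Akaho and Amari called this pathological sharpness and showed that subtracting the batch mean in the last layer alleviates it. We prove that an un-normalized network performs this subtraction by itself when the learning rate is warmed up. We consider a three-layer network of width $M$ with a zero-initialized readout, trained in all layers on $T$ samples. During one epoch of plain stochastic gradient descent with a geometrically growing rate $\eta$, the largest eigenvalue follows $2/\eta$ over a range polynomial in $M$. The batch mean of the last hidden layer goes to zero, while the small eigenvalues survive. For tanh-like activations and $T\le\sqrt M$, training then takes $M^{o(1)}$ steps, as it does with mean subtraction. Every schedule that is stable at initialization needs $T^{1-o(1)}$ steps. These conclusions extend to any depth when the lower layers are sufficiently wide. For leaky activations, we also show that $T=\sqrt M$ is the exact threshold beyond which no un-normalized minimum near initialization matches the flatness given by normalization.

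## 1 Introduction

Batch normalization [3] and learning-rate warm-up [4] both allow deep neural networks (DNNs) to be trained with large learning rates. The first changes the model, and the second changes only the schedule. Experiments nevertheless indicate that warm-up can often replace normalization, and that it does so by moving the network to flatter regions [5, 6].

For normalization, Karakida et al. [1] gave a concrete explanation. At random initialization, the FIM has a pathologically large eigenvalue [2], whose eigenvector is the mean gradient of the output. Subtracting the batch mean of the output removes this direction. Their theorems concern initialization, and they leave the training dynamics open. In particular, they do not say whether an un-normalized network is confined to this sharpness, or when normalization is really needed.

In this study, we follow the training dynamics far outside the linearized regime and answer these questions for a class of wide networks. First, we prove that warm-up centers the last hidden layer, and we determine the largest eigenvalue at every step (Theorem 3.1). Second, we prove that this gives a speed-up polynomial in the sample size (Theorem 3.2), at any depth if the lower layers are wide enough (Corollary 3.3). Third, we show that the sharpness left by warm-up cannot be improved near initialization when $T>\sqrt M$ (Theorem 4.1).

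For tanh-like activations and $T=M^\omega$ with $\omega<2/3$, the comparison is as follows, up to factors $M^{o(1)}$.

| Method | Largest eigenvalue | Steps to fit the data |
|---|---|---|
| No normalization, rates stable at initialization | $M$ | at least $T$ |
| Mean subtraction in the last layer | $M/T$ | $1$ |
| No normalization, warm-up | $M/T+T$ | $1+T^2/M$ |

We make no assumption on the trajectory and inject no noise. The warm-up schedule is fixed in advance.

## 2 Preliminaries

### 2.1 Model architecture

We use the fully connected network of [1] with $L=3$ layers and one output:
$$
g=\phi_1(W^1x+b^1),\qquad u=W^2g+b^2,\qquad h=\phi(u),\qquad f=a\cdot h+b^3 .
$$
The dimensions of $x,g,h$ are $M_0=\alpha_0M$, $M_1=\alpha_1M$ and $M$, with fixed $\alpha_0,\alpha_1>0$. For $l=1,2$, the initial parameters are independent, with
$$
W^l_{ij}\sim\mathcal N(0,\sigma_w^2/M_{l-1}),\qquad b^l_i\sim\mathcal N(0,\sigma_b^2),\qquad \sigma_w,\sigma_b>0 .
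$$
Unlike [1], we initialize the readout at $a=0$, $b^3=0$. All parameters $\theta$ are trained with one common learning rate. The function $\phi_1$ is any non-constant Lipschitz function, such as the ReLU, with a fixed bounded version of its derivative.

**Assumption 2.1.** *The function $\phi$ has a zero. Its derivative is bounded and Lipschitz, and $\phi'(u)\ge ce^{-C|u|}$ for some constants $c,C>0$.*

Examples are tanh, arctan, softsign, the ELU and smoothed leaky ReLUs. We put $\Lambda=\exp\sqrt{\log M}$. If $\phi'(u)\ge c(1+|u|)^{-C}$, all results also hold with $\Lambda=\log M$. In either case, every fixed power of $\Lambda$ is $M^{o(1)}$.

There are $T=\lfloor M^\omega\rfloor$ samples, with $0<\omega<1$. The pairs $(x(t),y(t))$ are i.i.d. and independent of the initial parameters. We assume
$$
x\sim\mathcal N(0,I),\qquad |y|\le1,\qquad \operatorname{Var}y\ge v_0>0 .
$$
The dependence of $y$ on $x$ is arbitrary. The loss is $E(\theta)=\frac1{2T}\sum_t(f(t)-y(t))^2$, and $\bar h,\bar f,\bar y$ denote averages over the $T$ samples.

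### 2.2 Order parameters

For two independent inputs, the squared norms and the inner product of the layer-$l$ activations, divided by the width, converge in probability to the order parameters $\hat q^l_t$ and $\hat q^l_{st}$ [1, 7]. These satisfy $\hat q^0_t=1$, $\hat q^0_{st}=0$ and
$$
\hat q^l_t=\mathbb E\,\phi_l(U)^2,\qquad \hat q^l_{st}=\mathbb E\,\phi_l(U)\phi_l(U') .
$$
Here $\phi_2=\phi$, and $U,U'$ are centered Gaussians with variance $q^l_t=\sigma_w^2\hat q^{l-1}_t+\sigma_b^2$ and covariance $q^l_{st}=\sigma_w^2\hat q^{l-1}_{st}+\sigma_b^2$. Our assumptions give $\hat q^l_t>\hat q^l_{st}>0$ for $l\ge1$. We write $\hat q$ for the value of $\hat q_{st}$ in the last hidden layer.

### 2.3 Pathological sharpness and mean subtraction

The FIM is
$$
F(\theta)=\frac1T\sum_t\nabla_\theta f(t)\nabla_\theta f(t)^\top .
$$
It equals the Hessian of $E$ wherever $E=0$ and the network is smooth. Its rank is at most $T$. We denote its largest and $T$-th largest eigenvalues by $\lambda_{\max}$ and $\lambda_T$.

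At our initialization $\lambda_{\max}\sim\hat qM$, so the stability condition $\eta<2/\lambda_{\max}$ forces $\eta=O(1/M)$. Mean subtraction replaces the output by
$$
f(t)-\bar f+\bar y=a\cdot(h(t)-\bar h)+\bar y , \tag{1}
$$
where we have set the free offset to the label mean. It thus acts on the output by centering the last hidden layer.

## 3 Alleviation of pathological sharpness by warm-up

### 3.1 Centering of the last hidden layer

Let $K$ be a sufficiently large constant, and put
$$
\varepsilon=\Lambda^{-K},\qquad \Gamma=\varepsilon^{8}\min\{T,M/T\},\qquad n=\Big\lceil\frac{\log(\Lambda\Gamma)}{\log(1+\varepsilon)}\Big\rceil,\qquad \eta_k=\frac{\Gamma}{M}(1+\varepsilon)^{k-n}. \tag{2}
$$
Take $n$ disjoint mini-batches of size $B=\lfloor T/n\rfloor$. The warm-up is one pass of stochastic gradient descent (SGD): for $0\le k<n$, step $k$ uses the $k$-th batch and the rate $\eta_k$. It lasts $n=M^{o(1)}$ steps. It starts below the initial stability limit and ends above it by a power of $M$.

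**Theorem 3.1.** *Suppose Assumption 2.1. With probability tending to one as $M\to\infty$, the following hold.*

*(i) Uniformly in $0\le k\le n$,*
$$
\lambda_{\max}(\theta_k)\ \sim\ |\bar h(\theta_k)|^2\ \sim\ \min\{\hat qM,\ 2/\eta_k\}.
$$

*(ii) We have $\lambda_T(\theta_n)\ge\Lambda^{-C}M/T$. Changing only the readout of $\theta_n$ gives a point with $E=0$ and*
$$
\lambda_{\max}\sim2/\eta_n=2\varepsilon^{-8}\max\{M/T,\ T\}.
$$

The proof is in Supplementary Material B. By (i), the squared batch mean per unit falls from $\hat q$ to $2/\Gamma$. The features therefore change by order one per unit, and the dynamics is not lazy. By (ii), the network does not become flat by collapsing its features. For $T\le\sqrt M$, the ratio $\lambda_{\max}/\lambda_T$ becomes $M^{o(1)}$.

The mechanism is as follows. Once $\eta|\bar h|^2$ exceeds 2, the mean residual oscillates, and the readout oscillates with it along $\bar h$. The gradient of the hidden weights contains the product of these two oscillations, which has a constant sign. Let $\beta_i$ be the mean pre-activation of unit $i$, and let $\psi_i(\beta_i)$ be its mean activation. We show that, after a common change of time, every unit follows
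$$
\frac{d\beta_i}{d\tau}=-q\,\psi_i(\beta_i)\,\psi_i'(\beta_i), \tag{3}
$$
where $q>0$. This is the gradient flow of the squared mean activation. Mini-batch noise restarts the oscillation promptly whenever the rate passes the stability limit, and this keeps the overshoot small.

### 3.2 Effect on the gradient descent method

**Theorem 3.2.** *Suppose in addition that $\phi$ is bounded and $\omega<2/3$. With probability tending to one, full-batch gradient descent on all parameters behaves as follows.*

*(i) **No warm-up.** Fix $c\in(0,1)$. Starting from $\theta_0$, every schedule whose rates are at most $(2-c)/\lambda_{\max}(\theta_0)$ has $E>v_0/8$ during the first $\Lambda^{-C}T$ steps.*

*(ii) **Mean subtraction.** Starting from $\theta_0$, model (1) with a suitable constant rate of order $T/M$ has $E\le e^{-c'k}$ after $k$ steps, where $c'>0$ is a constant.*

*(iii) **Warm-up.** Starting from $\theta_n$, the un-normalized network with constant rate $\eta_n/2$ converges to zero loss. It reaches any level $E_*\in(0,1)$ within*
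$$
\Lambda^{C+8K}\,(1+T^2/M)\,\log(2/E_*)
$$
*steps, including the warm-up.*

The proof is in Supplementary Material C. For $T\le\sqrt M$, warm-up recovers the acceleration given by normalization up to a factor $M^{o(1)}$. For arctan and softsign, it reduces a polynomial number of steps to a polylogarithmic one.

### 3.3 Deeper networks

Consider any depth $L\ge3$, with activation $\phi$ in every hidden layer and the initialization above. Let layers $0,\dots,L-2$ have width $M'$, and let the last hidden layer have width $M$. Train all layers with rates inversely proportional to fan-in. That is, use the rate $\eta$ for the readout and $\eta M/M'$ below it.

**Corollary 3.3.** *In this network, $|\bar h(\theta_k)|^2\sim\min\{\hat qM,2/\eta_k\}$ throughout the warm-up. If $\phi$ is bounded and $\omega<2/3$, the three bounds of Theorem 3.2 hold over any finite number of steps chosen independently of $M'$. The probability of these statements tends to one as $M'\to\infty$ and then $M\to\infty$.*

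The proof is in Supplementary Material D.

## 4 Pathological sharpness for larger samples

When $T>\sqrt M$, Theorem 3.1 leaves a sharpness of order $T$, rather than $M/T$. For leaky activations, this is a property of the landscape itself.

**Theorem 4.1.** *Suppose Assumption 2.1, $\inf\phi'>0$ and $1/2<\omega<1$. Let $\mathcal U$ be the Euclidean ball of radius $\Lambda^{K'}$ around $\theta_0$, where $K'$ is any sufficiently large constant. With probability tending to one, the following hold, with $C$ depending on $K'$.*

*(i) Every $\theta\in\mathcal U$ with $E(\theta)\le v_0/8$ has $\lambda_{\max}(\theta)\ge\Lambda^{-C}T$. This also holds for $T=M$.*

*(ii) The global minimum of Theorem 3.1(ii) lies in $\mathcal U$ and attains this bound up to a power of $\Lambda$.*

*(iii) Model (1) has a global minimum in $\mathcal U$ with $\lambda_{\max}\le\Lambda^C(M/T+T^2/M)$.*

The proof is in Supplementary Material E. The bound in (iii) is smaller than $T$ by a power of $M$. The reason for (i) is that fitting $T$ labels requires $|a|^2$ of order $T/M$. This readout and the non-centered first hidden layer then produce an eigenvalue of order $M|a|^2$. Mean subtraction removes the mean gradient in all layers at once, whereas warm-up centers only the last hidden layer.

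## 5 Related work

**Normalization and the FIM.** It is classical that non-zero mean activations create a large eigenvalue [8]. Karakida et al. [1, 2] quantified this in wide DNNs, and Jacot et al. [9] studied how normalization controls the constant mode of the neural tangent kernel (NTK). Fan and Wang [10] obtained the spectrum of centered networks at proportional width. Acceleration by batch normalization has been proved for least squares and other simple models [11, 12].

**Warm-up.** Gilmer et al. [5] and Kalra and Barkeshli [6] observed that warm-up reduces sharpness through repeated instabilities, known as catapults [13]. The proposal that it can replace normalization comes from [5]. The convergence theories [14, 15] bound the curvature by a function of the loss, so the rate may grow as the loss falls. In our setting, the loss does not fall during warm-up, and the instability itself changes the curvature.

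**Edge of stability.** The tracking of $2/\eta$ was observed in [16]. Its explanation by self-stabilization is due to Damian et al. [17], and Eq. (3) plays the role of a central flow [18, 19]. Lyu et al. [20] proved a sharpness-reduction flow near a manifold of minimizers of a fixed scale-invariant loss, where weight decay slowly raises the effective rate. Ahn et al. [21] showed in a simplified model that oscillations shift biases. We use these ideas. Our contribution is an analysis from random initialization that is quantitative in the width and the sample size. It covers polynomially many scales of sharpness and identifies the outcome as mean subtraction.

**Neural tangent kernel.** The final stage of our proof adapts the usual Jacobian-stability argument [22, 23, 24]. We need a relative form of it, because the mean direction and the other directions have different scales.

## 6 Discussion

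In the networks studied here, pathological sharpness is not a permanent obstacle when $T\le\sqrt M$. The instability that it causes centers the last hidden layer and thereby removes it. For larger samples, normalization provides flatter minima than any that a leaky un-normalized network has near initialization.

Our results have several limits. The readout starts at zero. The last hidden activation must change sign, which excludes the ReLU in that layer. Comparable widths in all layers are treated only for $L=3$. Theorem 3.2(i) does not cover momentum or schedules that exceed the initial stability limit. Theorem 4.1 is a local statement about sharpness and is not a lower bound on training time. Finally, our powers of $\Lambda$ are large, so the results are asymptotic.

## References

[1] R. Karakida, S. Akaho, S. Amari. The normalization method for alleviating pathological sharpness in wide neural networks. NeurIPS, 2019.

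[2] R. Karakida, S. Akaho, S. Amari. Universal statistics of Fisher information in deep neural networks: mean field approach. AISTATS, 2019.

[3] S. Ioffe, C. Szegedy. Batch normalization. ICML, 2015.

[4] P. Goyal et al. Accurate, large minibatch SGD. arXiv:1706.02677.

[5] J. Gilmer et al. A loss curvature perspective on training instability in deep learning. arXiv:2110.04369.

[6] D. S. Kalra, M. Barkeshli. Why warmup the learning rate? NeurIPS, 2024.

[7] G. Yang. Scaling limits of wide neural networks with weight sharing. arXiv:1902.04760.

[8] Y. LeCun, L. Bottou, G. Orr, K.-R. Müller. Efficient BackProp. In *Neural Networks: Tricks of the Trade*, 1998.

[9] A. Jacot, F. Gabriel, F. Ged, C. Hongler. Order and chaos: NTK views on DNN normalization, checkerboard and boundary artifacts. arXiv:1907.05715.

[10] Z. Fan, Z. Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. NeurIPS, 2020.

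[11] J. Kohler et al. Exponential convergence rates for batch normalization. arXiv:1805.10694.

[12] Y. Cai, Q. Li, Z. Shen. A quantitative analysis of the effect of batch normalization on gradient descent. ICML, 2019.

[13] A. Lewkowycz et al. The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218.

[14] F. Alimisis, R. Islamov, A. Lucchi. Why do we need warm-up? A theoretical perspective. arXiv:2510.03164.

[15] Y. Liu et al. Theoretical analysis on how learning rate warmup accelerates convergence. arXiv:2509.07972.

[16] J. Cohen et al. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.

[17] A. Damian, E. Nichani, J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR, 2023.

[18] J. Cohen et al. Understanding optimization in deep learning with central flows. ICLR, 2025.

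[19] R. Berthier. The multiple timescales of gradient descent on the edge of stability. arXiv:2609.01034.

[20] K. Lyu, Z. Li, S. Arora. Understanding the generalization benefit of normalization layers: sharpness reduction. NeurIPS, 2022.

[21] K. Ahn et al. Learning threshold neurons via edge of stability. NeurIPS, 2023.

[22] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. NeurIPS, 2018.

[23] J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS, 2019.

[24] S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML, 2019.

[25] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# Supplementary Materials

## A Basic estimates

### A.1 Notation and initial parameters

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_{op}$ for the operator norm. On $\mathbb R^M$, we put $\langle v,w\rangle=v\cdot w/M$ and $\|v\|=|v|/\sqrt M$. Products of vectors written without a dot are coordinatewise. The vector $\mathbf 1\in\mathbb R^T$ has all entries equal to one, and $\Pi$ is the projection onto $\mathbf 1^\perp$. We absorb the hidden biases by appending a coordinate 1 to $x$ and $g$. Operator norms of weight matrices exclude the bias column.

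The letters $c,C$ denote positive constants independent of $M$ and $K$. **Except in Section D, both $X\lesssim Y$ and $X=O(Y)$ mean $|X|\le\Lambda^CY$.** Put $\delta=\varepsilon^{1/10}$. We choose $K$ last, so every quantity that is $O(\delta)$ tends to zero. Eq. (2) gives
$$
n\lesssim\delta^{-10},\qquad B^{-1/2}\lesssim\delta^{35}\Gamma^{-1/2},\qquad \Gamma\le\delta^{80}\min\{T,\ \sqrt M,\ M/T\}. \tag{S.1}
$$
Both $1/\Gamma$ and $T/M$ are eventually smaller than any fixed power of $\delta$.

We use Bernstein's inequality and Gaussian concentration [25]. The latter says that a centered 1-Lipschitz function of $x$ is sub-Gaussian with an absolute constant. In particular, the covariance matrix of a 1-Lipschitz map has bounded operator norm.

Let $\mathbb E$ be the expectation over a fresh sample, and let the subscript 0 denote initial values. Define
$$
\mu=\mathbb Eg_0,\qquad q=|\mu|^2/M,\qquad \beta_0=\mathbb Eu_0,\qquad \xi=u_0-\beta_0,\qquad \psi_i(b)=\mathbb E\phi(b+\xi_i).
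$$
For $\beta\in\mathbb R^M$, write $\psi(\beta)=(\psi_i(\beta_i))_i$. With probability tending to one, the initial parameters have the following properties.

- **(I1)** The maps $g_0$ and $\xi$ are $C$-Lipschitz, and $cM\le|\mu|^2\le\mathbb E|g_0|^2\le CM$.
- **(I2)** We have $\|\beta_0\|_\infty\le C\sqrt{\log M}$ and $\|\psi(\beta_0)\|^2=\hat q+o(1)$. Both $\mathbb E|\xi|^2$ and $\mathbb E|h_0-\mathbb Eh_0|^2$ are at least $cM$.
- **(I3)** We have $\|W_0^1\|_{op},\|W_0^2\|_{op}\le C$.

Indeed, (I3) is the standard Gaussian matrix bound, and it gives the Lipschitz properties. By Gaussian concentration, the normalized overlaps of Section 2.2 are within $o(1)$ of their expectations over the inputs. These expectations therefore also converge to the order parameters. Finally, given the first layer, each $\beta_{0,i}$ is Gaussian with bounded variance. We now fix initial parameters with these properties.

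Since $\mathbb E\xi_i^2\le C$, Chebyshev's inequality and Assumption 2.1 give
$$
1\lesssim\psi_i'(b)\le C\qquad\text{for }|b|\le C'\sqrt{\log M}, \tag{S.2}
$$
for every fixed $C'$. If $\phi(u_*)=0$, then
$$
\psi_i(b)\ge\phi(u_*+1)\,\mathbb P(b+\xi_i\ge u_*+1)-C\,\mathbb E(u_*-b-\xi_i)_+ .
$$
This is positive when $b$ exceeds a constant. The same argument applies to negative $b$. Hence $\psi_i$ has a unique zero $\beta_i^*$, and $\|\beta^*\|_\infty\le C$.

We also have $\sum_i\operatorname{Var}\phi(\beta_i^*+\xi_i)\ge cM$. To see this, write each variance using two independent copies of $\xi_i$, and restrict both copies to a large fixed interval. There $\phi'$ is bounded below, and the restriction loses little of $\mathbb E|\xi|^2$ because the $\xi_i$ are uniformly sub-Gaussian.

### A.2 Feature matrices

Let $\Psi$ be a centered $C$-Lipschitz map with $V=\mathbb E|\Psi|^2$. With probability at least $1-e^{-j}$, all unit vectors $v\in\mathbb R^T$ satisfy
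$$
\tfrac12\sqrt V-C\sqrt{T+j}\ \le\ \Big|\sum_tv_t\Psi(x(t))\Big|\ \le\ 2\sqrt V+C\sqrt{T+j}. \tag{S.3}
$$
Indeed, for fixed $v$, the middle term is a $C$-Lipschitz function of the inputs and has second moment $V$. Concentration and a $1/10$-net of the sphere give (S.3).

Let $X,G,H$ be the matrices with columns $x(t),g(t),h(t)$. For $\beta\in\mathbb R^M$, define
$$
\Phi(\beta)_{it}=\phi(\beta_i+\xi_i(x(t)))-\psi_i(\beta_i).
$$
Define $\Phi'(\beta)$ in the same way from $\phi'$ and $\psi_i'$.

**Lemma A.1.** *Fix a set $\mathcal P\subset\mathbb R^M$ of at most $M$ vectors, independent of the samples. With probability tending to one, the following hold.*

*(a) $\|X\|_{op},\|G_0-\mu\mathbf 1^\top\|_{op}\lesssim\sqrt M$, and $|\mu^\top(G_0-\mu\mathbf 1^\top)|\lesssim\sqrt{MT}$.*

*(b) For all $|\beta|\le M$, any $j$ rows of $\Phi(\beta)$ or of $\Phi'(\beta)$ form a matrix of operator norm $O(\sqrt{T+j})$. For all $|\beta|,|\beta'|\le M$ and all $w$,*
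$$
\|\operatorname{diag}(w)\Phi'(\beta)\|_{op}\lesssim\sqrt T\|w\|_\infty+|w|,\qquad \|\Phi(\beta)-\Phi(\beta')\|_{op}\lesssim\sqrt T+|\beta-\beta'| .
$$

*(c) Let $P\in\mathcal P$, $\beta^\circ\in\{\beta_0,\beta^*\}$ and $H_*=P\mathbf 1^\top+\Phi(\beta^\circ)$. Uniformly in $v$,*
$$
|H_*v|^2\sim|P|^2(\mathbf 1\cdot v)^2+|\Phi(\beta^\circ)v|^2,\qquad cM|v|^2\le|\Phi(\beta^\circ)v|^2\le CM|v|^2 .
$$

*Parts (a) and (b) also hold for $T=M$.*

*Proof.* Part (a) follows from (S.3).

For the first claim of (b), restrict the relevant $j$ coordinates of $\beta$ to a grid of spacing $1/M$. There are at most $(3M^3)^j$ choices of rows and grid points. Apply (S.3) with $V\le Cj$ and failure probability $M^{-6j}$, and take a union bound. Rounding to the grid changes the norm by at most $C$.

For the weighted bound, group the coordinates by the dyadic size of $|w_i|$, and put those below $\|w\|_\infty/M$ in one last group. There are at most $C\log M$ groups, and each contributes $O(\sqrt T\|w\|_\infty+|w|)$.

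For the difference, at most $|\beta-\beta'|^2$ rows have $|\beta_i-\beta_i'|>1$, and the first claim bounds these rows. On the other rows, integrate $\operatorname{diag}(\beta-\beta')\Phi'$ along the segment and use the weighted bound.

For (c), Eq. (S.3) gives the two-sided bound, and it also gives $|P^\top\Phi(\beta^\circ)|\lesssim\sqrt T|P|$. The cross term in $|H_*v|^2$ therefore has relative size $O(\sqrt{T/M})$. ∎

### A.3 The Jacobian away from initialization

Let $\Pi_\mu$ be the projection orthogonal to $\mu$. For a parameter $\theta$, define
$$
\beta=W^2\mu,\qquad \vartheta=|W^1-W^1_0|+|(W^2-W^2_0)\Pi_\mu|,\qquad \Upsilon=\vartheta\sqrt M+\sqrt T .
$$
Suppose $\|\beta\|,\vartheta\lesssim1$. The identity
$$
W^2-W_0^2=(\beta-\beta_0)\mu^\top/|\mu|^2+(W^2-W_0^2)\Pi_\mu \tag{S.4}
$$
gives $|W^2-W_0^2|\lesssim1$. We can write
$$
u=\beta+\xi+\zeta,\qquad \zeta=W^2(g-g_0)+(W^2-W_0^2)(g_0-\mu).
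$$
Consequently $u$ is $O(1)$-Lipschitz in $x$, and
$$
\mathbb E|\zeta|^2\lesssim1,\qquad (\mathbb E\zeta_i^2)^{1/2}\lesssim\vartheta+|\beta_i-\beta_{0,i}|/\sqrt M. \tag{S.5}
$$

Let $J$ be the Jacobian of $(f(t))_t$, so that $F=J^\top J/T$. The $a$-component of $J^\top v$ is $Hv$. Denote all its other components by $J_{\rm rest}^\top v$.

**Lemma A.2.** *Suppose that parts (a) and (b) of Lemma A.1 hold, and that $\|\beta\|,\vartheta\lesssim1$. Then $\|G-\mu\mathbf 1^\top\|_{op}\lesssim\sqrt M$, and*
$$
|H-\psi(\beta)\mathbf 1^\top-\Phi(\beta)|\lesssim\Upsilon,
$$
$$
|J_{\rm rest}^\top v|\lesssim\sqrt T|v|+\sqrt M\Big(|a|\,|\mathbf 1\cdot v|+\min\big\{\sqrt T|a|,\ |a|+\Upsilon\|a\|_\infty\big\}|v|\Big).
$$

*Proof.* We have $|G-G_0|\lesssim\vartheta\sqrt M$. By (S.4) and Lemma A.1(a), $\sum_t|\zeta(x(t))|^2\lesssim\Upsilon^2$. This proves the claims for $G$ and $H$. It also shows that the matrix with columns $\phi'(u(t))$ is within $O(\Upsilon)$ of $\psi'(\beta)\mathbf 1^\top+\Phi'(\beta)$.

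For vectors $b_t$ and a matrix $N$ with columns $N_t$,
$$
\Big|\sum_tv_tb_tN_t^\top\Big|\le\|N\|_{op}\max_t|b_t|\,|v| . \tag{S.6}
$$
The backpropagated vectors have norm $O(|a|)$. Hence the $W^1$-component is $O(\sqrt M|a||v|)$. The same bound holds for the part of the $W^2$-component that comes from $g(t)-\mu$. The remaining part has norm $|\mu|\,|a\sum_tv_t\phi'(u(t))|$. We bound it either by the boundedness of $\phi'$, or by the decomposition above and Lemma A.1(b). The $b^3$-component is at most $\sqrt T|v|$. ∎

## B Dynamics of the warm-up

### B.1 One step

We often omit the time index. A superscript $+$ denotes the next value, $\Delta$ denotes the increment, and $\operatorname{avg}$ is the average over the current batch. Put $r=f-y$, and define
$$
\gamma=M\eta,\qquad \tilde\eta=\sqrt M\eta,\qquad \nu=\tilde\eta/\sqrt B,\qquad A=\sqrt Ma,\qquad p=\mathbb Eh,\qquad d=\mathbb E\phi'(u),
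$$
$$
s=\eta|p|^2=\gamma\|p\|^2,\qquad z=\tilde\eta\,\mathbb Er,\qquad \hat z=\tilde\eta\operatorname{avg}r,\qquad Y=\sqrt B\operatorname{avg}(y-\mathbb Ey).
$$
Then $1\lesssim\gamma\le\Gamma$ and $M^{-2}\le\nu\le\tilde\eta\le\delta^{80}$. Also,
$$
z=\gamma\langle A,p\rangle+\tilde\eta(b^3-\mathbb Ey). \tag{S.7}
$$

To describe the readout, define coordinatewise
$$
\kappa_i=qd_i\int_0^1\mathbb E\phi'(u_i-\tau\hat zqd_iA_i)\,d\tau,\qquad R_0=0,\qquad R^+=\frac{R-\hat z}{1-\hat z\kappa R},\qquad w=A-Rp .
$$
Fix a constant $C_0$ larger than the one in (I2). We call a time *good* if
$$
\begin{gathered}
|z|,\ \|R\|_\infty\le\delta^4,\qquad \Lambda^{-2}\le s\le3,\qquad \|\beta\|_\infty\le C_0\sqrt{\log M},\qquad |b^3|\le1,\\
\|w\|_\infty\le\delta^{20},\qquad \|w\|,\ \vartheta\le\delta^{20}\Gamma^{-1/2}.
\end{gathered}
$$
Time 0 is good. At a good time, (S.5) gives $\mathbb E(u_i-\beta_i)^2\le C$. Arguing as for (S.2), and using $A=Rp+w$, we get
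$$
1\lesssim d_i\lesssim1,\qquad \|p\|_\infty\lesssim1,\qquad \|A\|_\infty\lesssim\delta^4,\qquad |a|=\|A\|\lesssim\delta^4\gamma^{-1/2}. \tag{S.8}
$$

**Lemma B.1.** *At a good time, there is an event $\Omega$ of conditional probability at least $1-M^{-2}$ on which*
$$
A^+=A-\hat zp+e^A,\qquad p^+=p-\hat z\kappa A+e^p,\qquad \beta^+=\beta-\hat zq\,d\,A+e^\beta, \tag{S.9}
$$
$$
z^+=(1-s)z+s\nu Y+O(\delta^8|z|+\delta^4\nu). \tag{S.10}
$$
*Each error in (S.9) satisfies $\|e\|\lesssim\delta^{35}\Gamma^{-1/2}$ and $\|e\|_\infty\lesssim\delta^{35}$. Moreover,*
$$
|Y|\lesssim1,\quad \hat z=z+O(\nu),\quad \Delta\vartheta=O(\delta^{35}\Gamma^{-1/2}),\quad \Delta d_i=O(\delta^8),\quad \kappa_i=qd_i^2+O(\delta^8).
$$

*Proof.* The current batch is independent of the current parameters. The function $f$ is $O(|a|)$-Lipschitz. Gaussian concentration, Bernstein's inequality and (S.3) therefore give an event $\Omega$ on which the following hold.

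- For each sample in the batch, $r-\mathbb Er=O(1)$ and $\langle h-p,p\rangle=O(\|p\|/\sqrt M)$. Both $g\cdot\mu/M$ and $g\cdot\mathbb Eg/M$ equal $q+O(M^{-1/2})$.
- The batch matrices with columns $x$ and $g-\mu$ have operator norm $O(\sqrt M)$.
- We have $Y=O(1)$ and $\operatorname{avg}(f-\mathbb Ef)=O(|a|/\sqrt B)$.
- For $U\in\{h,\phi'(u)\}$ and all $i$, the batch averages of $U_i$ and of $(r-\mathbb Er)(U_i-\mathbb EU_i)$ are within $O(B^{-1/2})$ of their expectations.

In particular,
$$
\hat z=z-\nu Y+O(\delta^4\nu). \tag{S.11}
$$
Put $Z=|z|+\tilde\eta$. Then $\tilde\eta|r|\lesssim Z$ on the batch, and
$$
\tilde\eta\operatorname{avg}[rU_i]=\hat z\,\mathbb EU_i+\tilde\eta\operatorname{Cov}(r,U_i)+O(Z/\sqrt B). \tag{S.12}
$$
The vector $\operatorname{Cov}(r,U)$ has Euclidean norm $O(1)$, because $\operatorname{Var}r$ and $\|\operatorname{Cov}U\|_{op}$ are $O(1)$. Since $\Delta A=-\tilde\eta\operatorname{avg}[rh]$, Eqs. (S.12) and (S.1) prove the claim for $A$.

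By (S.6), both $|\Delta W^1|$ and $|\Delta W^2\Pi_\mu|$ are $O(Z\|A\|/\sqrt B)$. This proves the claim for $\vartheta$.

The $i$-th row of $W^2$ changes by $\Delta W_i^2=-(\tilde\eta/M)A_i\operatorname{avg}[r\phi'(u_i)g]$. On a fresh input,
$$
\Delta u_i=\Delta W_i^2\cdot\mathbb Eg+\Delta W_i^2\cdot(g-\mathbb Eg)+(W_i^2)^+\cdot\Delta g .
$$
The last two terms have $L^2$ norms $O(Z|A_i|/\sqrt M)$ and $O(Z\|A\|/\sqrt B)$. Applying (S.12) to the first term gives $\Delta u_i=-\hat zqd_iA_i+O(\chi_i)$ in $L^2$, where
$$
\chi_i=Z\,\frac{|A_i|+\|A\|}{\sqrt B}+\tilde\eta\,|A_i|\,|\operatorname{Cov}(r,\phi'(u_i))| .
$$
The same formula holds for $\Delta\beta_i=\Delta W_i^2\cdot\mu$. By the definition of $\kappa_i$, both $e_i^p$ and $e_i^\beta$ are $O(\chi_i)$. Using (S.8) and $\gamma B\le M$, we obtain
$$
\|\chi\|_\infty\lesssim\delta^{35},\qquad \|\chi\|\lesssim Z\delta^4/\sqrt{\gamma B}. \tag{S.13}
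$$
This proves (S.9). The claims for $d$ and $\kappa$ follow because $\phi'$ is Lipschitz and $\hat zA_i=O(\delta^8)$.

Finally, (S.7) and $\Delta b^3=-\hat z/\sqrt M$ give
$$
z^+/(1+\varepsilon)=z+\gamma\langle\Delta A,p\rangle+\gamma\langle A^+,\Delta p\rangle-\gamma\hat z/M .
$$
By the first property of $\Omega$, the second term is $-s\hat z+O(Z\sqrt{\gamma/M})$, and $\sqrt{\gamma/M}\le\delta^{40}/\sqrt B$. By (S.8), (S.9) and (S.13), the third term is $O(\delta^8(|z|+\nu))$. The last term obeys the same bound. Substituting (S.11) gives (S.10). ∎

We call a step *regular* if it starts at a good time and $\Omega$ holds. With probability at least $1-nM^{-2}$, every step that starts at a good time is regular.

### B.2 Instability cannot stay hidden

**Lemma B.2.** *Let $\ell=\lceil\delta^{-5}\log^2M\rceil$. With probability tending to one, there are no $\ell$ consecutive regular steps that all have $s\ge2+\delta^5$.*

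*Proof.* Consider a good time with $s\ge2+\delta^5$, and put $N=(1-s)z+s\nu Y$. On $\Omega$, we have $|z^+-N|\le\delta^7|z|+\delta^3\nu$. Hence
$$
(z^+)^2\ge(1-\delta^5/4)N^2-8\delta^9z^2-8\delta\nu^2 .
$$
The variable $Y$ is independent of the past. It is centered and sub-Gaussian with an absolute constant, and its variance is at least $v_0$. Let $\mathbb E_k$ be the expectation given the past. If $\lambda\nu^2$ is below a small constant, the Cauchy–Schwarz inequality gives
$$
\begin{aligned}
\mathbb E_ke^{-\lambda N^2}&\le e^{-\lambda(s-1)^2z^2}\big(\mathbb E_ke^{4\lambda(s-1)zs\nu Y}\big)^{1/2}\big(\mathbb E_ke^{-2\lambda s^2\nu^2Y^2}\big)^{1/2}\\
&\le\exp\big(-\lambda(1-C\lambda\nu^2)(s-1)^2z^2-c\lambda\nu^2\big).
\end{aligned}
$$
For the last factor, we used $e^{-j}\le1-j+j^2/2$. Since $(s-1)^2\ge1+2\delta^5$, there are constants $c_0,c_1>0$ such that
$$
\mathbb E_k\big[1_\Omega\,e^{-\lambda(z^+)^2}\big]\le\exp\big(-(1+\delta^5)\lambda z^2-c_1\lambda\nu^2\big)\qquad\text{if }0<\lambda\nu^2\le c_0\delta^5. \tag{S.14}
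$$

Fix a window of $\ell$ steps. The deterministic quantity $\nu$ varies within it by a factor of at most 2. Apply (S.14) backwards through the window, keeping the indicator that all earlier steps of the window are regular and have $s\ge2+\delta^5$. Begin with $\lambda=1$. Multiply $\lambda$ by $1+\delta^5$ at each step until it reaches $c_0\delta^5/\nu_{\max}^2$, and then keep it fixed.

This value is reached within $C\delta^{-5}\log M\le\ell/2$ steps. Each remaining step contributes a factor $e^{-c\delta^5}$. If all steps in the window are regular, the final $z$ satisfies $|z|\le1$. The probability of the stated event in this window is thus at most $e^{1-c\log^2M}$. A union bound over windows completes the proof. ∎

### B.3 All times are good

We work on the event of Lemma B.2 and the event that every step from a good time is regular. Suppose that all times $k<m$ are good, where $m\le n$. We show that time $m$ is good.

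The definition of $R^+$ and (S.9) give
$$
R^+=R-\hat z+\kappa\hat zRR^+,\qquad w^+=(1+\hat z\kappa R^+)w+e^A-R^+e^p. \tag{S.15}
$$
By Lemma B.1, $s$ and $\kappa_i$ change by $O(\delta^8)$ per step, and the bounds defining a good time hold at time $m$ up to constant factors. We now improve them.

**Step 1: the readout is aligned with the mean activation.** We have $\hat z=R-R^+ +O(\delta^{12})$ in each coordinate. The identity $3RR^+(R-R^+)=R^3-(R^+)^3-(R-R^+)^3$ then gives
$$
3\hat zRR^+=R^3-(R^+)^3-z^3+O(\delta^{20}).
$$
Also $z^+=(1-s)z+O(\delta^{12})$, so
$$
z^3=\frac{z^3-(z^+)^3}{1-(1-s)^3}+O(\delta^{20}).
$$
The denominator is at least $3s/4\gtrsim1$. Both expressions telescope, with coefficients that change by $O(\delta^8)$ per step. Summation by parts yields, for $k\le m$,
$$
R_{k,i}+\sum_{j<k}\hat z_j=O\big(\delta^{12}(1+n\delta^8)+n\delta^{20}\big)=O(\delta^{10}).
$$
Thus all coordinates of $R$ agree up to $O(\delta^{10})$. By (S.7), their mean with weights $p_i^2$ is $z/s+O(\delta^{20})$. Therefore
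$$
R_i=z/s+O(\delta^{10}),\qquad \hat zR_i=z^2/s+O(\delta^{14}),\qquad \hat zR_i^+=z^2(1/s-1)+O(\delta^{14}). \tag{S.16}
$$

**Step 2: the sharpness.** We have $p^+=(1-\hat z\kappa R)p-\hat z\kappa w+e^p$. The last two terms have norm $O(\delta^{24}\|p\|)$. By (S.16),
$$
s^+=s(1+\varepsilon)\big(1-bz^2+O(\delta^{14})\big),\qquad 1\lesssim b\lesssim1, \tag{S.17}
$$
where $b>0$ may depend on the step. In particular, $s$ increases by at most $4\varepsilon$ per step. Lemma B.2 and (S.17) give
$$
s_k\le2+O(\delta^5),\qquad s_k\le(1+O(\delta^4))\,\gamma_k\|p_0\|^2. \tag{S.18}
$$

If $s\le2-\delta^5$, then (S.10) gives
$$
|z^+|\le(1-\delta^5/2)|z|+O(\delta^{80}). \tag{S.19}
$$
Hence $\sum z^2\lesssim\delta^3$ over any run of consecutive steps of this kind. Apply (S.17) from the last time at which $s>2-\delta^5$, or from time 0 if there is none. Together with (S.18), this gives
$$
s_k=(1+O(\delta^3))\min\{\gamma_k\|p_0\|^2,\ 2\},\qquad k\le m. \tag{S.20}
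$$
This proves the required bounds on $s_m$. It also shows that all times with $s<1$ lie in the initial run with $s\le2-\delta^5$.

**Step 3: the amplitude.** By (S.10) and (S.18), every step satisfies
$$
(z^+)^2\le(1+O(\delta^5))z^2+O(\delta^{80}).
$$
By (S.17), we can choose $z_*=\Lambda^C\delta^5$ such that $|z|\ge z_*$ implies $s-s^+\ge\Lambda^{-C'}z^2$.

Consider a maximal run of times with $|z|\ge z_*$. Since $|z_0|\le\delta^{80}$, the run begins with $z^2\le2z_*^2$. Throughout the run, $s$ decreases. On the part where $s>2-\delta^5$, Eq. (S.18) gives $\sum z^2\lesssim\delta^5$, so $z^2$ increases there by $O(\delta^{10})$ in total. On the remaining part, $|z|$ decreases by (S.19). Hence $|z_m|\lesssim\delta^5$, and (S.16) gives $\|R_m\|_\infty\lesssim\delta^5$.

**Step 4: accumulated errors.** By (S.16) and Step 2, any product of consecutive factors $1+\hat z\kappa_iR_i^+$ is positive and at most $\exp(O(\delta^3))\le2$. Eq. (S.15) and Lemma B.1 now give
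$$
\|w_m\|_\infty\lesssim\delta^{25},\qquad \|w_m\|,\ \vartheta_m\lesssim\delta^{25}\Gamma^{-1/2}.
$$
Also $|b_m^3|\le n/\sqrt M\le1$.

**Step 5: the mean pre-activations.** By (S.5), the vectors $p-\psi(\beta)$ and $d-\psi'(\beta)$ have Euclidean norm $O(1)$ and entries $O(\delta^{20})$. Put $V_i=q\psi_i\psi_i'$. Eqs. (S.9) and (S.16) give
$$
\beta_i^+=\beta_i-\big(z^2/s+O(\delta^{14})\big)V_i(\beta_i)+e_i,\qquad \|e\|\lesssim\delta^{24}\Gamma^{-1/2},\quad \|e\|_\infty\lesssim\delta^{24}.
$$

Let $S_\tau$ be the flow of Eq. (3). In forward time, it moves each coordinate monotonically toward $\beta_i^*$. On $|b|\le2C_0\sqrt{\log M}$, the function $V_i$ is $O(1)$ and $O(1)$-Lipschitz. An Euler step of length $\tau=O(\delta^8)$ therefore equals the exact flow for a time $\tau+O(\delta^{16})$.

For $b\ne\beta_i^*$, the derivative of the one-dimensional flow is $V_i(S_\tau b)/V_i(b)$. By (S.2) and the decrease of $|\psi_i|$ along the flow, this is $O(1)$ uniformly in $\tau\ge-\delta^3$. Every sum of consecutive step lengths lies in this range. Telescoping the errors gives
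$$
\beta_{m,i}=S_{\tau_m+O(\delta^4)}\beta_{0,i}+O\Big(\sum_{k<m}|e_{k,i}|\Big),\qquad \tau_m=\sum_{k<m}z_k^2/s_k . \tag{S.21}
$$
In particular, $\|\beta_m\|_\infty\le\max\{\|\beta_0\|_\infty,\|\beta^*\|_\infty\}+1$.

For large $K$, Steps 2–5 show that time $m$ is good. By induction, all times $k\le n$ are good.

### B.4 Proof of Theorem 3.1

Apply Lemma A.1 with
$$
\mathcal P=\{\psi(S_\tau\beta_0):\ \tau\in\delta^4\mathbb Z\cap[0,n]\}.
$$

**Part (i).** Eq. (S.20) gives $|p_k|^2\sim\min\{\hat qM,2/\eta_k\}$. By Lemma A.2, $\bar h=p+O(\sqrt{M/T})$. By the same lemma, $J^\top/\sqrt T$ differs in operator norm by $O(\sqrt{M/T}+\sqrt M|a|)$ from the matrix whose only non-zero block is $p\mathbf 1^\top/\sqrt T$. Relative to $|p|$, these errors are $O(\sqrt{\gamma/T}+\delta^4)$, which tends to zero. This proves (i).

**Part (ii).** Along Eq. (3), the logarithmic derivative of $|\psi_i|$ is $-q\psi_i'^2$, which is bounded. Rounding $\tau_n$ in (S.21) thus gives a vector $P\in\mathcal P$ with
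$$
\|\psi(\beta_n)-P\|\lesssim\delta^4\Gamma^{-1/2},\qquad \|P\|^2\sim2/\Gamma .
$$
By (S.2), we also have $\|\beta_n-\beta^*\|\lesssim\Gamma^{-1/2}$. Put $H_*=P\mathbf 1^\top+\Phi(\beta^*)$. Lemma A.1(c) gives
$$
|H_*v|\gtrsim\sqrt{M/\Gamma}\,|\mathbf 1\cdot v|+\sqrt M|v| .
$$

Let $|\theta-\theta_n|\le\rho:=\delta^3\Gamma^{-1/2}$. Then $\|\beta-\beta_n\|,\vartheta\lesssim\rho$. Lemmas A.1(b) and A.2 yield
$$
|(H(\theta)-H_*)v|\lesssim\rho\sqrt M\,|\mathbf 1\cdot v|+\big(\sqrt{M/\Gamma}+\sqrt T\big)|v|\lesssim\delta^3|H_*v|. \tag{S.22}
$$
The least singular value of $H(\theta_n)$ is therefore $\gtrsim\sqrt M$, and so $\lambda_T(\theta_n)\gtrsim M/T$.

The minimum-norm solution of $H(\theta_n)^\top a=y-b^3\mathbf 1$ has $|a|\lesssim\sqrt{T/M}\le\delta^{40}\Gamma^{-1/2}$. The estimate in part (i) applies to this readout as well. ∎

## C Full-batch gradient descent

### C.1 A relative stability lemma

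Let $r(\theta)$ be the residual vector. It takes values in $\mathcal V=\mathbb R^T$ without normalization, and in $\mathcal V=\mathbf 1^\perp$ for model (1). Let $J$ be its Jacobian. Gradient descent is $\theta^+=\theta-\alpha J^\top r$, where $\alpha=\eta/T$.

**Lemma C.1.** *Let $J_*$ be a fixed linear map into $\mathcal V$. Suppose that $Q=J_*J_*^\top$ has eigenvalues in $[\lambda_-,\lambda_+]$, with $\lambda_+/\lambda_-\le M^2$. Suppose that, on a convex set $\mathcal B$,*
$$
|(J(\theta)-J_*)^\top v|\le\delta^2|J_*^\top v|\qquad\text{for all }v\in\mathcal V. \tag{S.23}
$$
*Let $\alpha_k\lambda_+\le2-c$, and put $D_0=|Q^{-1/2}r_0|$. If iterates $0,\dots,m$ lie in $\mathcal B$, then*
$$
|r_{k+1}|^2\le|r_k|^2-\tfrac c2\alpha_k|J_*^\top r_k|^2\quad(k<m),\qquad \sum_{k\le m}\alpha_k|J_*^\top r_k|\lesssim D_0 .
$$

*Proof.* Put $\tilde r=Q^{-1/2}r$ and $v=Q\tilde r$, so that $|v|=|J_*^\top r|$. Let $\tilde J$ be the average Jacobian along the step. Then
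$$
\tilde r^+=\tilde r-\alpha Nv,\qquad N=Q^{-1/2}\tilde JJ^\top Q^{-1/2},\qquad \|N-I\|_{op}\le3\delta^2 .
$$
Expanding $|r^+|^2=\tilde r^+\cdot Q\tilde r^+$ gives the first claim.

Put $D=\max_{k\le m}|\tilde r_k|$ and $\Sigma=\sum_{k<m}\alpha_k|v_k|$. Since $\|I-\alpha Q\|_{op}\le1$, we have $D\le D_0+3\delta^2\Sigma$. Also $|v|\ge\max\{|r|^2/D,\ \sqrt{\lambda_-}|r|\}$. The first claim then gives
$$
\Sigma\le\frac2c\int_0^{\lambda_+D^2}\frac{dj}{\max\{j/D,\sqrt{\lambda_-j}\}}=\frac{2D}c\Big(2+\log\frac{\lambda_+}{\lambda_-}\Big)\lesssim D .
$$
Hence $D\le2D_0$ and $\Sigma\lesssim D_0$. The final term satisfies $\alpha_m|v_m|\le2D$. ∎

### C.2 Proof of Theorem 3.2

Define $J_*^\top v$ to have $a$-component $H_*v$ and all other components zero. We choose $H_*$, a starting point $\theta_\circ$ and a radius $\rho$ as follows.

- In (i) and (ii), take $\theta_\circ=\theta_0$, $H_*=\psi(\beta_0)\mathbf 1^\top+\Phi(\beta_0)$ and $\rho=\delta^{-1}\sqrt{T/M}$.
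- In (iii), take $\theta_\circ=\theta_n$, with $H_*$ and $\rho$ as in Section B.4.

In all cases, let
$$
\mathcal B=\{\theta:\ |\theta-\theta_\circ|\le\rho,\ \ \|a\|_\infty\le\rho\sqrt{T/M}\}.
$$

**Verification of (S.23).** On $\mathcal B$, we have $|a|\lesssim\rho$ and $\Upsilon\lesssim\rho\sqrt M$. Thus $\Upsilon\|a\|_\infty\lesssim\rho^2\sqrt T$, which is at most a negative power of $M$ because $\omega<2/3$. Lemmas A.1(c) and A.2 give $|J_{\rm rest}^\top v|\lesssim\delta^3|H_*v|$.

In (iii), the $a$-component is controlled by (S.22). In (i) and (ii), Lemmas A.1 and A.2 give
$$
|(H-H_*)v|\lesssim\rho\sqrt M\,(|\mathbf 1\cdot v|+|v|)\lesssim\rho\,|H_*v| .
$$
This proves (S.23) in every case.

**Step sizes.** In (i), take $\lambda_+=\|H_*\|_{op}^2$, which is at most $T\lambda_{\max}(\theta_0)$. In (ii), Lemma A.1(c) gives $\lambda_\pm\in[cM,CM]$, and we take $\alpha=1/(CM)$. In (iii), $\lambda_+\sim T|P|^2\sim2T/\eta_n$, so $\alpha\lambda_+\sim1$. Lemma C.1 therefore applies.

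**The iterates stay in $\mathcal B$.** At $\theta_\circ$, the residual is $H^\top a+b^3\mathbf 1-y$, or its projection. Hence $D_0\lesssim|a|+\sqrt{T/M}\lesssim\delta\rho$. By (S.8), we also have $\|a\|_\infty\lesssim\delta\rho\sqrt{T/M}$ at $\theta_\circ$.

By Lemma C.1, the path up to and including a first exit has length $O(\delta\rho)$. Since $\phi$ is bounded, each step changes $a_i$ by at most
$$
C\alpha\sqrt T|r|\lesssim\sqrt{T/M}\,\alpha|J_*^\top r| .
$$
These changes sum to $O(\delta\rho\sqrt{T/M})$. So there is no exit.

**Parts (ii) and (iii).** Each step multiplies the loss by at most $1-c\alpha\lambda_-/2$. In (ii), $\alpha\lambda_-$ is bounded below by a constant, and the initial loss is at most $1/2$. In (iii), $\alpha\lambda_-\gtrsim\Gamma/T$ and $E(\theta_n)\le M^C$. Since $T/\Gamma=\Lambda^{8K}\max\{1,T^2/M\}$ and $n\lesssim\Lambda^K$, both claims follow.

**Part (i).** Here $\lambda_+\sim\hat qMT$. The Cauchy–Schwarz inequality and the descent inequality give
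$$
|a_k|^2\le C\Big(\sum_{j<k}\alpha_j\Big)\sum_{j<k}\alpha_j|J_*^\top r_j|^2\le Ck/M .
$$
With probability tending to one, $|\Pi y|\ge\frac34\sqrt{v_0T}$. Lemmas A.1 and A.2 give $\|H\Pi\|_{op}\lesssim\sqrt M$. Consequently
$$
E\le v_0/8\quad\Longrightarrow\quad|\Pi H^\top a|\ge\tfrac14\sqrt{v_0T}\quad\Longrightarrow\quad|a|^2\gtrsim T/M. \tag{S.24}
$$
This requires $k\gtrsim T$. ∎

## D Deeper networks

Fix $M$, $T$ and the number of steps. In this section, $O(\cdot)$ and $o(\cdot)$ have their usual meanings, in probability as $M'\to\infty$. Let $u_i(t)$ be the pre-activations of the last hidden layer.

**The limit at initialization.** We use the Gaussian-process and NTK limits for a network with finitely many inputs and outputs [7]; see also [1, Lemma A.1]. Our inputs are asymptotically orthogonal, so these limits take the following form. The rows $(u_i(t))_t$ converge to independent centered Gaussian vectors, with variance $q_t^{L-1}$ and covariance $q_{st}^{L-1}$. The limit is independent of the labels, because it holds conditionally on the data. Moreover,
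$$
\nabla u_i(s)\cdot\nabla u_j(t)/M'\ \to\ 1_{\{i=j\}}\Theta_{st}.
$$
The matrix $\Theta$ has a constant diagonal entry $\Theta_1$ and a constant off-diagonal entry $\Theta_2$. Layer $L-1$ contributes $\hat q_t^{L-2}$ and $\hat q_{st}^{L-2}$ to these entries. Every lower layer contributes a positive semi-definite matrix with non-negative entries. Hence $\Theta_1>\Theta_2>0$.

**The limit during training.** The lower layers have rate $O(1/M')$ and gradients of norm $O(\sqrt{M'})$. Their parameters therefore move by $O(M'^{-1/2})$, and each pre-activation vector moves by $O(1)$ in Euclidean norm.

For $l\le L-2$, the initial vector $\partial u_i/\partial h^l$ is a Gaussian row of $W^{L-1}$ multiplied by an independent matrix of bounded norm. Its entries are thus uniformly $o(1)$. Since $\phi'$ is Lipschitz, backward induction on $l$ shows that these vectors change by $o(1)$ in norm. The normalized kernel therefore changes by $o(1)$. The trajectory converges to the finite system with the usual readout update and
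$$
\Delta u_i(t)=-\eta M\,a_i\operatorname{avg}_s\big[r(s)\,\phi'(u_i(s))\,\Theta_{st}\big]. \tag{S.25}
$$

**A three-layer model with the same limit.** Take $x\sim\mathcal N(0,I_N)$, labels independent of $x$ with their original marginal law, and a frozen first layer
$$
g(x)=\Big(\sqrt{M\Theta_2},\ \sqrt{M(\Theta_1-\Theta_2)/N}\;x\Big).
$$
Initialize $W^2$ so that
$$
u_{0,i}=\beta_{0,i}+(q_t^{L-1}-q_{st}^{L-1})^{1/2}x_i,
$$
with independent $\beta_{0,i}\sim\mathcal N(0,q_{st}^{L-1})$. As $N\to\infty$, this model converges to (S.25) with the same initial law.

It satisfies (I1) and (I2) uniformly in $N$. Property (I3) and the bound on $\|X\|_{op}$ were used in Sections A–C only for terms involving the motion or the gradient of $W^1$. Those terms are absent here. Theorems 3.1 and 3.2 thus hold for this model, uniformly in $N$.

The batch means and the losses at finitely many steps depend continuously on the initial arrays, the kernel, the labels and the rates. The labels and the rates range over compact sets. The bounds therefore pass to (S.25), and from there to the deep network, after an arbitrarily small relaxation. ∎

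## E Sharpness of nearby minima

**Part (i).** Here the implicit constants may depend on $K'$. Every $\theta\in\mathcal U$ has $\|\beta\|,\vartheta\lesssim1$. Lemma A.2 and (S.24) apply, so $E\le v_0/8$ implies $|a|^2\gtrsim T/M$. Moreover,
$$
\frac1T\sum_t|(g(t)-\mu)\cdot\mu|\lesssim M/\sqrt T .
$$
Since $0<\inf\phi'\le\sup\phi'<\infty$, it follows that $T^{-1}\sum_t\phi'(u_i(t))\,g(t)\cdot\mu\ge cM$ for every $i$. Projecting the $W^2$-component of the mean gradient onto $\mu$ gives
$$
\lambda_{\max}\ge\Big|\frac1T\sum_t\nabla_\theta f(t)\Big|^2\ge\frac1{|\mu|^2}\sum_ia_i^2\Big(\frac1T\sum_t\phi'(u_i(t))\,g(t)\cdot\mu\Big)^2\ge cM|a|^2\gtrsim T .
$$
Only parts (a) and (b) of Lemma A.1 were used, so the argument includes $T=M$.

**Part (ii).** By (S.4) and Section B, the minimum of Theorem 3.1(ii) is within $\Lambda^C$ of $\theta_0$, with $C$ independent of $K'$. For $\omega>1/2$, its sharpness is asymptotic to $2\varepsilon^{-8}T$.

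**Part (iii).** Keep the hidden parameters at their initial values, and let $a$ be the minimum-norm solution of $\Pi H^\top a=\Pi y$. By Lemma A.1(c), $a=\Phi(\beta_0)v$ for some $v\perp\mathbf 1$ with $|v|\lesssim\sqrt T/M$. Lemma A.1(b), applied to all rows and to single rows, gives
$$
|a|\lesssim\sqrt{T/M},\qquad \|a\|_\infty\lesssim T/M .
$$
This point lies in $\mathcal U$ and has $\Upsilon=\sqrt T$. For every $v'\perp\mathbf 1$, Lemma A.2 gives
$$
|J^\top v'|\lesssim\sqrt M\,(1+T^{3/2}/M)\,|v'| .
$$
Squaring and dividing by $T$ proves $\lambda_{\max}\lesssim M/T+T^2/M$ for model (1). ∎
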